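# Learning Nondeterministic Mealy Machines with Timers

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for learning Mealy machines with timers require a deterministic machine whose timers are exact and are started one at a time. We remove all three requirements. Our machines may branch nondeterministically, start and copy any number of timers, and choose durations from intervals. Their languages need not be recognizable by deterministic timed automata, nor their complements by any timed automaton. We show that such a machine is nevertheless determined by a regular language of untimed words, each of which stands for a single timed word. This yields a Myhill–Nerode theorem and an active learning algorithm. The number of queries is polynomial in the Nerode index, the alphabet, the number of timers, the largest constant and the size of the counterexamples. We also obtain complete test suites and prove that timed equivalence is EXPSPACE-complete. Equivalence becomes undecidable if timeouts may be unobservable.

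## 1 Introduction

In active automata learning, a learner reconstructs a black-box system from membership and equivalence queries [4]. Jonsson and Vaandrager [12] introduced Mealy machines with timers (MMTs) to bring the timing behavior of network protocols within reach of this technique. Their method rests on an untimed semantics that coincides with the timed one. If all inputs are given different fractional times, then the time of a timeout reveals which event caused it.

This argument needs strong assumptions. A machine that starts two timers on one transition can behave nondeterministically however the inputs are timed, so [12] defines such machines and then excludes them. If a protocol picks its retransmission delay anywhere between two and three seconds, fractional times reveal nothing. Timing uncertainty caused by nondeterminism is left as a challenge in [12], and starting several timers at once is listed as future work in the later algorithm of Bruyère et al. [6]. There is reason for pessimism, since equivalence of nondeterministic timed automata is undecidable [1].

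In this paper we show that observability of timeouts is enough. We study *nondeterministic MMTs* (NMMTs), and we never try to identify the cause of a timeout. Instead, we imagine a tester who owns a bounded supply of alarm clocks, each of which rings one time unit after it is set. An event takes place either when an alarm rings or at the last moment before one rings. The instructions for this tester form a word over a fixed finite alphabet, which we call a *sketch*.

Postponing events in this way makes deadlines harder to meet, and setting more alarms limits the damage. We prove that a bounded number of alarms always suffices to preserve any one run. Hence the sketches accepted by a machine determine all its timed words. Moreover, a learner can find suitable alarms by greedy deletion, without seeing the run.

The contributions are:

- a regular untimed semantics for NMMTs that is equivalent to the timed semantics (Theorems 3.3 and 3.7);
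- a Myhill–Nerode theorem with a canonical form (Theorem 5.1);
- our main result, a learning algorithm with polynomially many timed queries, which needs no prior bound on timers or constants (Theorem 6.1);
- a decision procedure and complete test suites for answering equivalence queries (Section 7).

Section 2 defines the model, and Section 3 develops the untimed semantics. Section 4 translates hypotheses and counterexamples between the two semantics. Sections 5 and 6 contain the Myhill–Nerode theorem and the algorithm, Section 7 treats equivalence queries, and Section 8 concludes.

**Related Work.** MMTs have been learned with one timer [17], and with several timers [6] provided that races can be avoided [7]. These algorithms assume determinism, as do those for multi-clock timed automata [16, 20]. Nondeterministic and alternating *real-time* automata can be learned [3, 13], but they have one clock, reset at every event, and are determinizable. We know of no earlier learning algorithm with such guarantees for a class of multi-clock models that cannot be determinized.

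Inclusion of timed languages is decidable for event-clock automata [2], for one-clock specifications [15], and when the number of events per time unit is bounded [21]. These results do not cover NMMTs, which have many timers and accept arbitrarily dense inputs; see also Proposition 2.4.

Several ingredients have precedents. Timers with interval durations are due to Dill [9]. Reducing inclusion to a special family of timed words is the idea of digitization [11]. The monotonicity of one-sided constraints underlies LU abstractions [5] and the unilateral automata of Krishna et al. [14], although timeouts impose two-sided and even punctual constraints. Our greedy deletion follows Valiant's procedure for monotone formulas [18]. The overall plan, an untimed learner connected to a timed teacher by an adapter, comes from [12].

## 2 Nondeterministic Mealy machines with timers

### 2.1 Definition and timed semantics

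A *window* is a real interval $[a,b]$ or $[a,\infty)$ with integers $1\le a\le b$.

**Definition 2.1.** An *NMMT* is a tuple $\mathcal M=(I,O,Q,q_0,\mathcal X,\Delta)$. Here $I$, $O$ and $Q$ are finite sets of inputs, outputs and states, $q_0$ is the initial state, and $\mathcal X(q)$ is the finite set of timers running in $q$, with $\mathcal X(q_0)=\emptyset$. The finite set $\Delta$ consists of transitions $q\xrightarrow{e/o/\rho}q'$, where

- $e\in I$, or $e=to[Y]$ for a nonempty set $Y\subseteq\mathcal X(q)$;
- $o\in O$;
- $\rho$ maps each timer of $\mathcal X(q')$ to a window or to a timer of $\mathcal X(q)$, which must lie outside $Y$ if $e=to[Y]$.

A configuration consists of a state and a nonnegative value for each of its timers. A run starts in $q_0$ and alternates positive delays with transitions. A delay decreases all values equally and may not make any of them negative. A transition $to[Y]$ requires all timers in $Y$ to be zero. After a transition, timer $x$ has the old value of $\rho(x)$ if this is a timer, and an arbitrary value in $\rho(x)$ if this is a window.

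An observer sees that a timeout happens, but not which timers expire. Put $\Sigma=(I\cup\{to\})\times O$. A run with $m$ transitions yields a *timed word*
$$w=(\sigma_1,t_1)\cdots(\sigma_m,t_m),\qquad \sigma_j\in\Sigma,\quad 0<t_1<\dots<t_m,$$
written with absolute times. The set of these words is $L(\mathcal M)$. Two machines are *equivalent* if they have the same timed words.

The machines of [12, Definition 2.1], before any restriction on updates, are the NMMTs with point windows, singleton sets $Y$, and exactly one transition for each state and each input or running timer. We call them *plain*. For $k\ge1$, a machine is *$k$-bounded* if each state has at most $k$ timers and all finite endpoints of windows are at most $k$.

Consider a path of $m$ transitions from $q_0$. Each assignment of a window *creates an instance*, which is carried by the assigned timer and later by its copies. The instance *ends* at the last step whose source state carries it, or at step $m$ if it is created there. It *expires* at a step $to[Y]$ if a timer of $Y$ carries it. The path is *proper* if instances expire only where they end.

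**Lemma 2.2.** *We have $w\in L(\mathcal M)$ iff there is a proper path with the letters of $w$ on which every instance satisfies the following. If it is created at step $i$, ends at step $j$, and has a window with endpoints $a\le b\le\infty$, then*
$$t_j-t_i\le b,\qquad\text{and}\qquad t_j-t_i\ge a\ \text{ if the instance expires.}$$

In this case we say that $w$ *follows* the path.

*Proof.* A run amounts to a path and, for each instance, a value $v$ in its window such that $t_j-t_i\le v$, and $t_l-t_i=v$ at each step $l$ where it expires. Times increase strictly, so such an $l$ equals $j$. Eliminating $v$ gives the stated conditions. □

For timed words $w'$ and $w$ with the same letters, write $w'\sqsubseteq_k w$ if for all $i<j$ and all integers $1\le c\le k$:

- $t'_j-t'_i\le c$ implies $t_j-t_i\le c$;
- if $\sigma_j$ is a timeout, then $t'_j-t'_i\ge c$ implies $t_j-t_i\ge c$.

A word is *$k$-sparse* if it has no timeout before time $t_1+1$ and at most $k$ timeouts in every interval $[t,t+1)$. Inputs are not restricted.

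**Lemma 2.3.** *If $\mathcal M$ is $k$-bounded, then $L(\mathcal M)$ is upward closed under $\sqsubseteq_k$ and all its words are $k$-sparse.*

*Proof.* Closure is immediate from Lemma 2.2. An instance expires at most once, and at least one time unit after its creation. So nothing expires before $t_1+1$. Moreover, all instances that expire in $[t,t+1)$ are carried by the state occupied just before time $t$, so there are at most $k$ of them. □

The $k$-sparse words form the language of a machine $\mathcal S_k$. Its first input starts $k$ timers with window $[1,\infty)$, each timeout consumes and restarts one of them, and all inputs and outputs are allowed. To produce a given sparse word, it uses the timers in rotation.

**Nondeterminism.** Deterministic timed automata are closed under complement [1]. The next proposition therefore shows that algorithms for learning them do not apply to NMMTs. Timed automata here have the usual guards, which compare a clock with an integer.

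**Proposition 2.4.** *There is an NMMT with two timers such that no timed automaton recognizes the complement of its language.*

*Proof.* The machine has a single output and reads *frames*. A frame is a block over $\{a,a'\}$, then a block over $\{b,b'\}$, then $\#$. In each frame the machine must set $x:=1$ at exactly one letter of the first block and $y:=1$ at exactly one letter of the second. At least one of these two letters must be primed. Otherwise $\#$ is disabled. There are no timeout transitions, so the timers act as deadlines.

Let $h\ge1$, $\delta=1/(4h)$ and $\eta=\delta/(8h)$. The word $w$ has frames $f=1,\dots,2h$. For each *level* $i=1,\dots,h$, frame $f$ has $a$ at time $f+i\delta-f\eta$ and $a'$ at time $f+i\delta+f\eta$. It has $b$ and $b'$ half a unit later, and $\#$ at time $f+0.9$.

A timer started at level $i$ can be restarted in the next frame precisely at the unprimed letters of level at most $i$ and the primed letters of level below $i$. So the sum of the two levels falls in each frame after the first. It starts at $2h$ or less and cannot fall below $2$. Hence $w$ is rejected.

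Obtain $w_i$ by moving the $a'$ of level $i$ in frame $h+1$ to time $h+1+i\delta-h\eta$. This preserves the order of events. The word $w_i$ is accepted: reach levels $i$ and $h+1-i$ in frame $h$, use the moved letter to lose nothing in frame $h+1$, and lose one level in each of the remaining $h-1$ frames.

Suppose that a timed automaton with fewer than $h/2$ clocks accepts $w$, and consider its run on the first block of frame $h+1$. Exclude level $i$ if a clock entering the block was last reset at a fractional time within $\delta/4$ of $i\delta$. Also exclude it if a clock leaving the block was last reset at the $a'$ of level i in this block. Some level $i$ is not excluded. Moving its letter changes the value of no guard along the run, so the automaton also accepts $w_i$. □

### 2.2 A timed MAT framework

We use Angluin's minimally adequate teacher (MAT). The teacher knows an NMMT $\mathcal M$, and the learner knows only $\Sigma$.

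A *membership query* asks whether a timed word belongs to $L(\mathcal M)$. If all windows are points, an experiment has finitely many outcomes. The query can then be answered under the customary assumption that sufficient repetition exhibits all outcomes. For other windows it is an idealization.

An *equivalence query* proposes an NMMT. If this machine is not equivalent to $\mathcal M$, the teacher returns a word with rational times that belongs to exactly one of the two languages. This counterexample is *positive* if it belongs to $L(\mathcal M)$ and *negative* otherwise. Its *size* is its length in bits plus its duration.

## 3 Untimed semantics

### 3.1 Sketches

Let
$$\Gamma=\{\mathsf{ring},\mathsf{wait}\}\times(\Sigma\cup\{-\})\times\{\mathsf{set},\mathsf{skip}\}.$$
The execution of a word over $\Gamma$ starts at time $t=0$, with one alarm pending for time $1$. Each letter is executed in three steps.

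1. Let $a$ be the earliest pending alarm. For $\mathsf{ring}$, put $t:=a$ and remove this alarm. For $\mathsf{wait}$, put $t:=(g+a)/2$, where $g$ is the largest number below $a$ that differs by an integer from a time visited so far, including $0$.
2. If the second component is $\sigma\in\Sigma$, record the event $(\sigma,t)$.
3. For $\mathsf{set}$, add an alarm for time $t+1$.

Time increases strictly, and the pending alarms are distinct points of $(t,t+1]$. The choice made by $\mathsf{wait}$ ensures that, for every previously visited time $s$ and every integer $c$, the new time $t$ satisfies
$$s+c<a\ \Longrightarrow\ s+c<t. \tag{1}$$

A word $\gamma\in\Gamma^*$ is a *sketch* if some alarm is pending after every letter. We write $w_\gamma$ for the timed word that it records. A sketch is a *$k$-sketch* if there are never more than
$$z=2(k^2+k+1)$$
pending alarms.

**Definition 3.1.** The *untimed semantics* of a timed language $L$ is
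$$U_k(L)=\{\gamma\mid \gamma\text{ is a $k$-sketch and }w_\gamma\in L\}.$$
We abbreviate $U_k(L(\mathcal M))$ to $U_k(\mathcal M)$.

### 3.2 Regularity

At any stage of an execution, the *slot* of a visited time $s$ is a table of comparisons. For $c=0,\dots,k$, it records whether $s+c$ is less than, equal to or greater than the current time and each pending alarm.

**Lemma 3.2.** *In $k$-sketches, there are $O(k^3)$ slots for each number of pending alarms. The slot of $s$ after a letter is determined by that letter and the slot of $s$ before it. The slot of the current time is determined by the last letter and the number of alarms.*

*Proof.* A slot locates $s$ among at most $(z+1)(k+1)$ points of the form $t-c$ or $a-c$, with $a$ pending. The order of these points depends only on the number of alarms and on whether the last alarm equals $t+1$. This gives the first and last claims.

After $\mathsf{ring}$, the new time is an old alarm, so its comparisons are known. After $\mathsf{wait}$, by (1), $s+c$ is below the new time if it was below the earliest alarm, and above it otherwise. After $\mathsf{set}$, we have $s<t+1$, and for $c\ge1$ the number $s+c$ compares with $t+1$ as $s+c-1$ compares with $t$. □

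**Theorem 3.3.** *Let $\mathcal M$ be $k$-bounded, with $n$ states and at most $r$ timers per state. Then $U_k(\mathcal M)$ is accepted by a nondeterministic finite automaton with $n(k+1)^{O(r+1)}$ states.*

*Proof.* The automaton counts the pending alarms and guesses a path of $\mathcal M$. For each running timer, it stores the window of its instance and the slot of the time at which that instance was created. It also stores which timers carry the same instance, and it forbids further events if an expired instance is still carried. By Lemma 3.2, it can maintain this information and check the conditions of Lemma 2.2. □

### 3.3 Equivalence of the two semantics

Fix a timed word $w=(\sigma_1,t_1)\cdots(\sigma_m,t_m)$ with $m\ge1$. An *alarm set* is a set $K$ with $\mathbb N\subseteq K\subseteq[0,\infty)$ that has finitely many points in each bounded interval. Put
$$P=K\cup(K+1)\cup\{t_1,\dots,t_m\}.$$
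For each $\tau\in P\setminus\{0\}$, in increasing order, write down one letter. Its first component is $\mathsf{ring}$ iff $\tau\in K+1$. Its second component is the event of $w$ at time $\tau$, if there is one. Its third component is $\mathsf{set}$ iff $\tau\in K$.

Execute this infinite sequence. Let $u(\tau)$ be the time reached by the letter for $\tau$, with $u(0)=0$. Alarms ring in the order in which they are set. By induction, the alarms pending after the letter for $\tau$ are therefore the numbers $u(s)+1$ with $s\in K\cap(\tau-1,\tau]$. There is at least one, since $\mathbb N\subseteq K$. The map $u$ is strictly increasing, and
$$u(s+1)=u(s)+1\qquad\text{for } s\in K. \tag{2}$$
Let $sk(w,K)$ be the prefix that ends with the letter for $t_m$. This sketch records the word
$$w^K=(\sigma_1,u(t_1))\cdots(\sigma_m,u(t_m)).$$

**Example.** Let $w$ have events at times $0.3$ and $1.2$. For $K=\mathbb N$ they move to $1/2$ and $7/4$, so a deadline of one time unit is now missed. For $K=\mathbb N\cup\{0.3\}$ they move to $1/2$ and $5/4$, and the deadline is met.

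The next lemma describes exactly which deadlines are met. Define
$$F_K(s)=1+\max\bigl(K\cap[0,s]\bigr).$$
This function is monotone in both $s$ and $K$, and $\lfloor s\rfloor+1\le F_K(s)\le s+1$. We write $F_K^c$ for its $c$-th iterate.

**Lemma 3.4.** *For all $s,\tau\in P$ and $c\in\mathbb N$,*
$$u(\tau)\le u(s)+c\iff \tau\le F_K^c(s).$$

*Proof.* We use induction on $c$. The case $c=0$ holds because $u$ is strictly increasing.

For $c\ge1$, let $g$ and $g'$ be the consecutive elements of $K$ with $g\le F_K^{c-1}(s)<g'$. Then $F_K^c(s)=g+1$. The induction hypothesis gives $u(g)\le u(s)+c-1<u(g')$, so by (2),
$$u(g+1)\le u(s)+c<u(g'+1).$$
It remains to show that $u(s)+c<u(\tau)$ when $\tau$ is the successor of $g+1$ in $P$. If $\tau=g'+1$, we are done. Otherwise $g+1<\tau<g'+1$. The letter for $\tau$ is then a $\mathsf{wait}$, executed when the earliest alarm is $u(g'+1)$. Since $s\le g+1$, the time $u(s)$ has already been visited, and (1) applies. □

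To protect the lower bounds, we place alarms ahead of every timeout. Let
$$R=\mathbb N\cup\{t_j-c\mid \sigma_j\text{ is a timeout},\ c\in\{1,\dots,k\},\ c\le t_j\}.$$

**Lemma 3.5.** *Let $K\supseteq R$ be an alarm set. If $\sigma_j$ is a timeout, $i<j$ and $c\in\{1,\dots,k\}$, then*
$$u(t_j)-u(t_i)\ge c\iff t_j-t_i\ge c.$$
*Moreover, $w^K\sqsubseteq_k w^{K'}\sqsubseteq_k w$ for every alarm set $K'\supseteq K$.*

*Proof.* If $t_j\ge c$, then (2) gives $u(t_j-c)=u(t_j)-c$, and the equivalence follows because $u$ is strictly increasing. If $t_j<c$, then $u(t_j)<u(c)=c$, and both sides are false. So the three words satisfy the same lower bounds at timeouts. For upper bounds, use Lemma 3.4 and $F_K^c(t_i)\le F_{K'}^c(t_i)\le t_i+c$. □

Let $K^*$ consist of all nonnegative numbers that differ by an integer from one of $0,t_1,\dots,t_m$. Then $R\subseteq K^*$. For $K=K^*$, equation (2) holds on all of $P$, so distances in $w$ and in $w^{K^*}$ compare alike with every integer. Hence, for every NMMT,
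$$w\in L(\mathcal M)\iff w^{K^*}\in L(\mathcal M). \tag{3}$$
The set $K^*$ may be arbitrarily dense. However, any one run needs only a thin part of it.

**Lemma 3.6 (Thinning).** *Let $\mathcal M$ be $k$-bounded, $K\supseteq R$, and $w^K\in L(\mathcal M)$. Then there is a set $K'$ with $R\subseteq K'\subseteq K$ such that $sk(w,K')\in U_k(\mathcal M)$.*

*Proof.* Fix a path that $w^K$ follows. Consider an instance created at step $i$ and ending at step $j$. Let $d$ be the number of integers strictly between $t_i$ and $t_j$, so that $t_j\le\lfloor t_i\rfloor+d+1$. For $l=1,\dots,d$, select the point
$$F_K^l(t_i)-1\ \in\ K\cap\bigl[\lfloor t_i\rfloor+l-1,\ \lfloor t_i\rfloor+l\bigr).$$
Let $K'$ consist of $R$ and the points selected for all instances.

We claim that $w^{K'}$ follows the same path. Lower bounds are unaffected, by Lemma 3.5. Consider an instance as above with a finite upper bound $b$. As $K'\subseteq K$ contains its selected points, induction gives $F_{K'}^l(t_i)=F_K^l(t_i)$ for $l\le d$.

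- If $b\le d$, then $t_j\le F_K^b(t_i)=F_{K'}^b(t_i)$, by Lemma 3.4 for $K$.
- If $b>d$, then $t_j\le\lfloor t_i\rfloor+b\le F_{K'}^b(t_i)$.

In both cases, Lemma 3.4 for $K'$ shows that the bound holds in $w^{K'}$. This proves the claim.

It remains to count the points of $K'$ in an interval $[p-1,p)$ with $p$ an integer. An instance contributes at most one point, and only if $t_i<p<t_j$. All such instances are carried just before time $p$, so there are at most $k$ of them. By Lemmas 3.5 and 2.3, $w$ belongs to $L(\mathcal M)$ and is $k$-sparse. Thus $R$ contributes at most $k^2+1$ points. Every interval $(\tau-1,\tau]$ meets at most two intervals $[p-1,p)$, so at most $z$ alarms are ever pending. □

For a set $V$ of $k$-sketches, define
$${\uparrow_k}V=\{w\mid w\text{ is $k$-sparse and }w_\gamma\sqsubseteq_k w\text{ for some }\gamma\in V\}.$$
We call such a $\gamma$ a *witness* for $w$.

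**Theorem 3.7.** *If $\mathcal M$ is $k$-bounded, then $L(\mathcal M)={\uparrow_k}U_k(\mathcal M)$. Consequently, for $k$-bounded $\mathcal M$ and $\mathcal M'$,*
$$L(\mathcal M)\subseteq L(\mathcal M')\iff U_k(\mathcal M)\subseteq U_k(\mathcal M').$$

*Proof.* Lemma 2.3 gives ${\uparrow_k}U_k(\mathcal M)\subseteq L(\mathcal M)$. Conversely, let $w\in L(\mathcal M)$. Then $w$ is $k$-sparse. If $w$ is empty, the empty sketch is a witness. Otherwise, by (3), we may apply Lemma 3.6 to $K^*$. The resulting sketch is a witness by Lemma 3.5. The second statement follows because $U_k$ and $\uparrow_k$ are monotone. □

## 4 From timed to untimed learning

A membership query for $U_k(\mathcal M)$ costs at most one timed membership query. This section supplies the other two parts of an adapter: the translation of hypotheses and that of counterexamples.

### 4.1 Hypotheses

**Lemma 4.1.** *From a nonempty, prefix-closed, regular set $V$ of $k$-sketches one can compute an NMMT with language ${\uparrow_k}V$.*

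*Proof.* The machine runs $\mathcal S_k$ in parallel and guesses a sketch $\gamma\in V$. Let $u_1,u_2,\dots$ be the event times of $w_\gamma$.

The sketch is guessed in segments, each ending with its only event. When the machine produces event $j$, it also chooses the segment leading to event $j+1$, or decides to stop. Only the effect of a segment matters: its event, and its action on the state of an automaton for $V$, on the number of alarms, and on slots. There are finitely many effects, and they can be computed.

At each event $i$, and for each $c\in\{1,\dots,k\}$, the machine starts an *upper* timer with window $[c,c]$ and a *lower* timer with window $[c,\infty)$. For each of them it tracks the slot of $u_i$. It obeys three rules.

1. The upper timer is kept after event $j\ge i$ exactly when a next event has been chosen and $u_{j+1}-u_i\le c$.
2. At a timeout $j$, the expiring set consists of one timer of $\mathcal S_k$ and all running lower timers with $u_j-u_i\ge c$.
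3. Of two upper timers with the same window and slot, only the older is kept. Of two such lower timers, only the younger is kept.

By Lemma 2.2, the first two rules impose exactly the following conditions on a timed word. It is $k$-sparse. It satisfies $t_j-t_i\le c$ whenever $u_j-u_i\le c$. It satisfies $t_j-t_i\ge c$ at the first timeout $j$ with $u_j-u_i\ge c$, and hence at all later ones. The last two conditions say that $w_\gamma\sqsubseteq_k w$.

Equal slots remain equal, by Lemma 3.2. So the third rule discards only conditions implied by those of the retained timer. It also bounds the number of timers by $O(k^4)$, which makes the machine finite. □

For a deterministic finite automaton (DFA) $H$ over $\Gamma$ that accepts the empty word, let $V_k(H)$ be the set of $k$-sketches all of whose prefixes are accepted by $H$. We write $\mathcal H(H,k)$ for the machine with language ${\uparrow_k}V_k(H)$, and we use the pair $(H,k)$ as its description.

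### 4.2 Counterexamples

**Lemma 4.2.** *Let $\mathcal M$ be any NMMT. Given $k$ and a word $w\in L(\mathcal M)$ with $m\ge1$ events, one can find a sketch $\gamma$ with $w_\gamma\in L(\mathcal M)$ and $w_\gamma\sqsubseteq_k w$. This takes at most $m(t_m+1)$ membership queries, and time polynomial in $k$ and the size of $w$. If $\mathcal M$ is $k$-bounded, then $\gamma$ is a $k$-sketch.*

*Proof.* Start with $K=R\cup(K^*\cap[0,t_m])$. Points beyond $t_m$ do not affect the sketch, so $w^K\in L(\mathcal M)$ by (3). Consider each $s\in K\setminus R$ once, and delete it if $w^{K\setminus\{s\}}\in L(\mathcal M)$. Return $\gamma=sk(w,K)$ for the final set $K$. Then $w_\gamma\in L(\mathcal M)$, and $w_\gamma\sqsubseteq_k w$ by Lemma 3.5.

Suppose that $\mathcal M$ is $k$-bounded, and take $K'\subseteq K$ from Lemma 3.6. Assume that some $s$ lies in $K\setminus K'$. When $s$ was considered, the set obtained by deleting it contained $K'$. By Lemmas 3.5 and 2.3, the answer to that query was positive, so $s$ was deleted, a contradiction. Hence $K=K'$. □

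**Lemma 4.3.** *If $H$ has $|H|$ states, then every word of $\mathcal H(H,k)$ with $m$ events has a witness in $V_k(H)$ of length $O(mk^3|H|)$.*

*Proof.* Take a shortest witness, which ends with its last event, and consider a maximal segment without events. By Lemma 3.2, we may cut out any factor that leaves unchanged the state of $H$, the number of alarms, and the slots of all earlier events.

During the first $k$ time units of the segment, $O(kz)$ letters ring or set an alarm. The other letters form stretches of $(\mathsf{wait},-,\mathsf{skip})$. Such a stretch changes no slot after its first letter, so it has length $O(|H|)$. Once more than $k$ units have passed, all comparisons in the slots of earlier events are "less than" and stay so. The rest of the segment therefore has length $O(z|H|)$. □

## 5 A Myhill–Nerode Theorem for NMMTs

Two words $\gamma,\gamma'\in\Gamma^*$ are *Nerode equivalent* for $U_k(L)$ if, for all $\beta\in\Gamma^*$,
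$$\gamma\beta\in U_k(L)\iff\gamma'\beta\in U_k(L).$$
Let $N_k(L)$ be the number of equivalence classes. We write $N_k(\mathcal M)$ when $L=L(\mathcal M)$.

**Theorem 5.1.** *A timed language $L$ is the language of an NMMT iff it is nonempty and prefix-closed and, for some $k$, we have $L={\uparrow_k}U_k(L)$ and $N_k(L)<\infty$. Two $k$-bounded machines are equivalent iff the minimal DFAs of their untimed semantics are isomorphic.*

*Proof.* Necessity and the last statement follow from Theorems 3.3 and 3.7. For sufficiency, $U_k(L)$ is nonempty and prefix-closed, and it is regular by the classical Myhill–Nerode theorem. Apply Lemma 4.1. □

The minimal DFA is thus a canonical form for $k$-bounded machines. The machine built from it may have more timers than necessary, but their number can be minimized.

**Corollary 5.2.** *Given a $k$-bounded machine $\mathcal M$, one can compute an equivalent $k$-bounded machine with the least possible number of simultaneously running timers.*

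*Proof.* Fix $r\le k$. By renaming, a machine with at most $r$ timers per state needs only $r$ timer names. Paths of such $k$-bounded machines, with states replaced by their timer sets, are then words over a finite alphabet. Call a path *safe* if the machine consisting of that path alone has its language contained in $L(\mathcal M)$.

By Theorem 3.7, a path is unsafe iff $w_\gamma$ follows one of its prefixes for some $k$-sketch $\gamma\notin U_k(\mathcal M)$. A finite automaton reading the path can guess $\gamma$ and check this as in Theorem 3.3. So the safe paths form a prefix-closed regular language. Take a DFA for it, record the current timer set in its states, and remove the rejecting states. The result is a machine $\mathcal M_r$ with $L(\mathcal M_r)\subseteq L(\mathcal M)$.

This machine contains all paths of every $k$-bounded machine equivalent to $\mathcal M$ with at most $r$ timers per state. Return the first $\mathcal M_r$ that is equivalent to $\mathcal M$, which can be tested by Theorem 5.1. □

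## 6 Algorithm for Learning NMMTs

We use Angluin's algorithm $L^*$ [4] as a subroutine. For a regular target of index $N$, it makes at most $N$ conjectures, each with at most $N$ states and correct on the empty word. Its running time is polynomial in $N$, the size of the alphabet and the length of the longest counterexample.

The learner works in phases $h=1,2,\dots$, where $h$ is its estimate of the bound $k$. In phase $h$ it runs $L^*$ on the target $U_h(\mathcal M)$, as follows.

1. **Membership query $\gamma$.** Answer *no* if $\gamma$ is not an $h$-sketch. Otherwise ask the teacher about $w_\gamma$.
2. **Conjecture $H$.** Submit $\mathcal H(H,h)$, and stop if the teacher accepts it.
3. **Negative counterexample $w$.** Find a witness $\gamma\in V_h(H)$ within the length bound of Lemma 4.3. If $w_\gamma\notin L(\mathcal M)$, pass $\gamma$ to $L^*$. Otherwise begin the next phase.
4. **Positive counterexample $w$.** Compute $\gamma$ by Lemma 4.2, with parameter $h$. If $w$ is not $h$-sparse or $\gamma$ is not an $h$-sketch, begin the next phase. Otherwise pass to $L^*$ a prefix of $\gamma$ that $H$ rejects.

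**Theorem 6.1.** *Let $\mathcal M$ be a $k$-bounded NMMT, let $N=N_k(\mathcal M)$, and let $\ell$ bound the size of the counterexamples. Knowing only $\Sigma$, the learner finds an NMMT equivalent to $\mathcal M$. It asks $O(k^3N)$ equivalence queries. The number of membership queries and the description size of every query are polynomial in $N$, $k$, $|\Sigma|$ and $\ell$. So is the running time, apart from the search for a witness in step 3.*

*Proof.* We first check that $L^*$ receives only genuine counterexamples. In step 3, $H$ accepts $\gamma$ while $\gamma\notin U_h(\mathcal M)$. In step 4, $w$ is $h$-sparse and $w_\gamma\sqsubseteq_h w$, yet the hypothesis rejects $w$. Hence $\gamma\notin V_h(H)$, so $H$ rejects some prefix of $\gamma$. This prefix belongs to $U_h(\mathcal M)$, which is prefix-closed and contains $\gamma$.

Next, the learner never leaves phase $k$. In step 3, $w_\gamma\in L(\mathcal M)$ would imply $w\in L(\mathcal M)$, by Lemma 2.3. In step 4, $w$ is $k$-sparse by Lemma 2.3, and $\gamma$ is a $k$-sketch by Lemma 4.2.

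For $h\le k$, the target $U_h(\mathcal M)$ is the intersection of $U_k(\mathcal M)$ with the set of $h$-sketches. A product with a counter for the alarms shows that its index is $O(k^2N)$. Each of the at most $k$ phases therefore has $O(k^2N)$ conjectures. So the learner stops, and it does so only with a correct hypothesis.

By Lemmas 4.2 and 4.3, the words passed to $L^*$ have polynomial length. Each letter of a sketch at most doubles the common denominator of the visited times, so $w_\gamma$ can be computed in polynomial time. The remaining bounds follow from those for $L^*$. □

The search in step 3 is an NP search problem about the learner's own hypothesis, and it uses no queries. It disappears if a negative counterexample comes with a witness, as it does when tests are generated from sketches.

For a machine with $n$ states and at most $r$ timers per state, Theorem 3.3 gives $\log N\le n(k+1)^{O(r+1)}$. Even without timers, $N$ can be exponential in $n$, because of the subset construction. If every timed word follows at most one path, that construction produces only sets of size at most one, and $N\le n(k+1)^{O(r+1)}$.

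## 7 Answering Equivalence Queries

### 7.1 Conformance testing

For a minimal DFA with $N$ states, the method of Vasilevskii and Chow [8, 19] produces $O(N^2|\Gamma|^{e+1})$ words that distinguish it from every inequivalent DFA with at most $N+e$ states. Jonsson and Vaandrager [12] suggested lifting such methods by means of an untimed semantics. Sketches allow this directly.

**Corollary 7.1.** *Let $\mathcal M$ be $k$-bounded, $N=N_k(\mathcal M)$ and $e\ge0$. One can compute $O(N^2|\Gamma|^{e+1})$ timed words such that every $k$-bounded $\mathcal M'$ with $N_k(\mathcal M')\le N+e$ that agrees with $\mathcal M$ on these words is equivalent to $\mathcal M$.*

*Proof.* Apply the method to $U_k(\mathcal M)$, discard the words that are not $k$-sketches, and replace each remaining $\gamma$ by $w_\gamma$. Agreement implies $U_k(\mathcal M)=U_k(\mathcal M')$, and Theorem 3.7 applies. □

### 7.2 Deciding equivalence

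A *tiling system* has a finite set of tiles, a horizontal and a vertical relation, an initial tile and a final tile. A *tiling of width $W$* is a sequence $\theta_1\cdots\theta_m$ from the initial to the final tile, where $W$ divides $m$, such that

- $(\theta_j,\theta_{j+1})$ is in the horizontal relation unless $W$ divides $j$;
- $(\theta_j,\theta_{j+W})$ is in the vertical relation whenever $j+W\le m$.

The existence of a tiling is EXPSPACE-complete when $W$ is given in binary, and undecidable when $W$ is not given [10].

**Theorem 7.2.** *Inclusion and equivalence of NMMTs, with constants in binary, are EXPSPACE-complete. Hardness holds for NMMTs with two timers, and also for plain machines. With a fixed number of timers and unary constants, both problems are in PSPACE.*

*Proof.* By Theorems 3.3 and 3.7, both problems reduce to inclusion of nondeterministic finite automata. These have exponential size in general, and polynomial size in the last case. This gives the upper bounds.

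For hardness, take a tiling system and a width $W$. The machine $\mathcal M_0$ has one input, which it always answers with a filler output. The first input starts $x:=1$, and from then on there is one timeout per time unit. Even-numbered timeouts output the filler. Odd-numbered timeouts output any tile or, once a tile has been output, the symbol $\mathsf{end}$. A second input or the output $\mathsf{end}$ leads to a sink without timers.

The machine $\mathcal M_1$ behaves likewise, except that it outputs $\mathsf{end}$ only after verifying that the tiles so far are not a tiling. The first input also starts $y:=2W$, and $y$ is restarted when it expires. So $y$ falls due only at even-numbered timeouts. There, both $to[x]$ and $to[y]$ output the filler and restart $x$. The transition $to[x]$ leaves $y$ running, so a run that takes it while $y$ is due cannot continue. Every continuing run therefore knows whether the number of tiles is a multiple of $W$. This lets it detect every violation except a vertical one.

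At any tile $\theta_j$, the machine may instead remember $\theta_j$ and set $y:=2W$ at the next filler. When $y$ expires, the latest tile is $\theta_{j+W}$. The machine allows $\mathsf{end}$ from then on if this pair violates the vertical relation. Thus $L(\mathcal M_1)\subseteq L(\mathcal M_0)$, with equality iff there is no tiling of width $W$.

In both machines, only the transitions for $to[x]$ offer a choice. To make the machines plain, replace $x$ by several timers that are always set to $1$ together, and let each of them trigger one of the choices. Add arbitrary $to[y]$ transitions in states where $y$ runs but cannot be due. The languages are unchanged. □

### 7.3 Silent timeouts

Observability of timeouts cannot be dropped. Suppose that a timeout transition may be declared *silent*, so that it is erased from the timed word.

**Theorem 7.3.** *With silent timeouts, equivalence is undecidable, already for two timers.*

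*Proof.* We adapt the method of Alur and Dill [1], in which a machine guesses an error in an encoded computation.

A machine can verify $t_q-t_p\le1$ for guessed input positions $p\le q$. It starts a timer with window $[1,1]$ at $p$ and keeps it running until $q$. It can verify $t_q-t_p>1$ by starting a timer with window $[1,2]$ at $p$ and requiring its silent expiry before $q$. With two timers it can verify one inequality of each kind.

Take a tiling system. There is one output, and the inputs are the tiles, $\#$ and $\mathsf{end}$. A sequence $v_1\cdots v_m$ is *well formed* if it has the form $\#\,row\,\#\cdots\#\,row\,\#\,\mathsf{end}$, where the rows are nonempty and respect the horizontal relation, the first tile is initial, and the last tile is final. Add $(\#,\#)$ to the vertical relation, and put $\varphi(p)=\max\{q\mid t_q\le t_p+1\}$. A timed word ending in $\mathsf{end}$ is *faulty* if one of the following holds.

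1. It is not well formed, or $\varphi(1)$ is not the position of the second $\#$.
2. For some $p$ with $\varphi(p)<m$, we have $\varphi(p+1)\ne\varphi(p)+1$.
3. For some $p$ with $\varphi(p)<m$, the pair $(v_p,v_{\varphi(p)})$ violates the vertical relation.

Each fault can be verified with finite control and at most one inequality of each kind. For faults 1 and 3 this is immediate from the definition of $\varphi$. Fault 2 holds iff, for some $p,q<m$, one of $t_q-t_p$ and $t_{q+1}-t_{p+1}$ is at most $1$ and the other exceeds $1$.

Consider a word without faults, and put $d=\varphi(1)-1$. Then $\varphi(p)=p+d$ whenever $p+d\le m$, so the rows form a tiling of width $d-1$. Conversely, a tiling of width $d-1$, with times $t_p=p/d$, has no fault.

Let $\mathcal M_0$ accept all inputs until the first $\mathsf{end}$, and nothing after it. Let $\mathcal M_1$ do the same, but accept $\mathsf{end}$ only on verifying a fault. The machines are equivalent iff there is no tiling of any width. □

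## 8 Conclusions and Future Work

Mealy machines with timers can be learned without determinism, exact durations, or a limit on the timers started by a transition. Observable timeouts confine all lower bounds to a sparse set of events. The remaining constraints are deadlines, and a bounded number of alarms preserves those of any one run. This gives a regular untimed semantics, through which classical learning and testing algorithms apply.

Three questions remain. First, our bounds are polynomial in the largest constant rather than in its logarithm, and in an index that can be much larger than the machine. It would be useful to know which protocols admit better bounds. Second, we do not know whether the witness search in step 3 can be avoided. Third, we assume that events are observed at their exact times. Errors of measurement, the other source of uncertainty named in [12], are not covered.
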